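# Strong Gaussian approximation in nonparametric vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local linear estimators of the conditional mean and the volatility matrix in a geometrically ergodic vector autoregression with a $D$-dimensional state. Härdle, Tsybakov and Yang proved that they are asymptotically normal at one point. We couple them with a Gaussian field, simultaneously over the points of a cube and over a range of bandwidths $h$. On the cube, the mean and the volatility are twice continuously differentiable, the volatility is nonsingular, and the stationary density is bounded above and away from zero. The innovations have a density, and the kernel has $L_2$-smoothness $k$ and satisfies a mild oscillation condition. For light-tailed innovations and bandwidths of at most the optimal order, the standardized coupling error is $(nh^D)^{-\min(k/D,\,1/2)}$, up to logarithmic factors and with high probability. A smooth kernel therefore gives the exponent $1/2$ in every dimension. At the optimal bandwidth we show that the exponent cannot be improved for the kernels $(1-|u|^2)_+^r$. At that bandwidth, more than $4+D$ moments suffice for the error to vanish, and fewer than $4+D$ do not.

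## 1. Strong Gaussian approximation in nonparametric vector autoregression

The joint dynamics of several financial returns are commonly summarized by their conditional mean and conditional covariance matrix. The conditional heteroscedastic autoregressive nonlinear (CHARN) model leaves both unspecified:

$$Y_i=f(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad X_i=(Y_{i-1}^T,\dots,Y_{i-m}^T)^T\in\mathbb R^D,\quad Y_i\in\mathbb R^d,\quad D=md. \tag{1.1}$$

Härdle, Tsybakov and Yang (1998), cited below as HTY, proved that the local linear estimators of $f(x)$ and $\Sigma(x)$ are asymptotically normal at a fixed $x$, for a bandwidth $h\asymp n^{-1/(4+D)}$. Later work improved the estimators at a point. It treated adaptation to the mean (Fan and Yao, 1998), rough means (Shen et al., 2020) and adaptation to the error law (Jin et al., 2015; Young et al., 2026).

Conclusions drawn from a fitted volatility surface concern all $x$ at once, and the bandwidth is usually chosen from the data. One therefore wants a coupling of the whole estimator with a Gaussian field, together with a bound on the error. Write $N=nh^D$ for the local sample size. The rates below refer to the standardized estimator, and logarithms are ignored.

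For independent data, the construction of Komlós, Major and Tusnády (1975) gives $N^{-1/2}$ in dimension one. Its multivariate versions lose a power that depends on the dimension. For density estimators, Rio (1994) obtained $N^{-1/(2D)}$; see also Koltchinskii (1994) and the lower bound of Beck (1985) for classes of sets. With Lipschitz kernels, Cattaneo and Yu (2025) obtained $N^{-1/\max(D,2)}$ for density estimators and $N^{-1/(D+2)}$ for local polynomial regression. Chernozhukov et al. (2014a) couple the supremum alone, at the rate $N^{-1/6}$.

For time series with a scalar regressor, Neumann and Kreiss (1998) approximated autoregression by regression, and Zhao and Wu (2008) and Liu and Wu (2010) derived extreme value limits. Berkes et al. (2014) and Merlevède and Rio (2015) reached optimal coupling rates for real partial sums. In several dimensions, the closest result known to us is the coupling of local polynomial estimators for mixing data by Cattaneo, Masini and Underwood (2025). It requires $nh^{3D}\to\infty$, which excludes the bandwidth of HTY whenever $D\ge2$.

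We prove that, in the dependent model (1.1) with light-tailed innovations and $h\lesssim n^{-1/(4+D)}$, the rate is

$$N^{-\kappa},\qquad \kappa=\min(k/D,\ 1/2), \tag{1.2}$$

where $k$ is the $L_2$-smoothness of the kernel. One coupling serves all points, bandwidths and matrix entries. The proof also covers regression with independent data. There it improves $N^{-1/(D+2)}$ to $N^{-1/\max(D,2)}$ for Lipschitz kernels, and to $N^{-1/2}$ when $k\ge D/2$. Lower bounds show that $\kappa$ is the correct exponent for the usual spherical kernels.

The main tool is Lemma 5.1. It couples a sum of sparse, locally dependent vectors with a Gaussian vector, with an error that is logarithmic in the dimension in every direction. Transport along a Gaussian interpolation goes back to Otto and Villani (2000). It was combined with Stein's method by Ledoux et al. (2015), Bonis (2020) and, under local dependence, Fang and Koike (2023). Their bounds concern the Euclidean norm and grow polynomially with the dimension. We use a different velocity field, which charges each third-order term to a coordinate of small variance. This plays the role of the coarse-to-fine order in the Hungarian construction.

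Section 2 defines the estimators and the Gaussian field. Section 3 states the results, Section 4 applies them to simultaneous inference, and Section 5 contains the proofs.

## 2. The estimators

We observe $(X_i,Y_i)$, $1\le i\le n$, from (1.1). The $\xi_i$ are i.i.d. copies of a vector $\xi$ and are independent of $X_1$. Put $T(y)=(y,\operatorname{vech}yy^T)$ and

$$\eta(u)=E\{T(Y_i)\mid X_i=u\},\qquad \Omega(u)=\operatorname{Cov}\{T(Y_i)\mid X_i=u\},\qquad \varepsilon_i=T(Y_i)-\eta(X_i).$$

The target is $\vartheta=(f,\operatorname{vech}\Sigma)=H(\eta)$, where $H(a,\operatorname{vech}A)=(a,\operatorname{vech}(A-aa^T))$.

Let $K$ be a kernel, $F(u)=(1,u^T)^T$, $e=F(0)$ and $u_i=(X_i-x)/h$. The estimator of HTY is $\hat\vartheta_h(x)=H\{\hat\eta_h(x)\}$, where

$$\hat\eta_h(x)=\frac1N\sum_{i=1}^n e^T\hat B^{-1}F(u_i)K(u_i)\,T(Y_i),\qquad \hat B=\frac1N\sum_{i=1}^nK(u_i)F(u_i)F(u_i)^T .$$

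We set $\hat\eta_h(x)=0$ if $\hat B$ is singular.

Let $\mu$ be the stationary density of $X_i$. The population versions of these quantities are

$$B=\int K(u)F(u)F(u)^T\mu(x+hu)\,du,\qquad K_{x,h}(u)=e^TB^{-1}F(u)K(u),$$

$$\eta_h(x)=\int K_{x,h}(u)\,\eta(x+hu)\,\mu(x+hu)\,du,\qquad \vartheta_h(x)=H\{\eta_h(x)\}.$$

Thus $\vartheta_h-\vartheta$ is the deterministic smoothing bias. We compare

$$Z_h(x)=\sqrt N\,\{\hat\vartheta_h(x)-\vartheta_h(x)\}$$

with the Gaussian field

$$G_h(x)=h^{-D/2}\dot H\{\eta(x)\}\int K_{x,h}\Big(\frac{u-x}{h}\Big)\,\Omega^{1/2}(u)\,\mu^{1/2}(u)\,W(du). \tag{2.1}$$

Here $\dot H$ is the Jacobian of $H$, and $W$ is a vector of independent standard white noises on $\mathbb R^D$.

## 3. The asymptotic results

Let $|\cdot|$ be the Euclidean norm, and let $Q_0\subset\mathbb R^D$ be a fixed closed cube. All cubes have sides parallel to the axes. We make the following assumptions.

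**(B1)** $\xi$ has a density, $E\xi=0$, $E\xi\xi^T=I_d$ and $E|\xi|^4<\infty$.

**(B2)** The chain $\{X_i\}$, with transition kernel $P$, has an invariant law $\pi$, and for all $j\ge1$

$$\int\|P^j(u,\cdot)-\pi\|_{TV}\,\pi(du)+\|\mathcal L(X_j)-\pi\|_{TV}\le Ce^{-cj}.$$

**(B3)** On $Q_0$, the functions $f$ and $\Sigma$ are twice continuously differentiable, $\Sigma$ is positive definite, and $\pi$ has a density with $0<c\le\mu\le C$.

**(B4)** $K$ is a bounded probability density supported in $[-1,1]^D$. For some $k,\delta>0$, all $R\ge1$ and all $0<t\le1$,

$$\int_{|z|\ge R}|\hat K(z)|^2dz\le CR^{-2k},\qquad \int\sup_{|v|\le t}|K(u+v)-K(u)|\,du\le Ct^\delta ,$$

where $\hat K$ is the Fourier transform of $K$.

Assumption (B1) does not require independent components or vanishing third moments. Assumption (B2) expresses geometric ergodicity, which HTY derive from growth conditions on $f$ and $\Sigma$ in their Lemma 3.1. In (B3), $\mu$ need not be continuous.

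The first part of (B4) says that $K$ lies in the Besov space $B^k_{2,\infty}$. Lipschitz kernels satisfy (B4) with $k=1$, and $C^\infty$ kernels satisfy it with every $k$. The kernel proportional to $(1-|u|^2)_+^r$, $r\ge0$, satisfies it with $k=r+1/2$.

For a cube $Q\subset Q_0$ of side $\ell$ and a truncation level $M$, define

$$\rho=\frac{n\ell^D}{M^2}E\big[|\xi|^4\,1\{|\xi|^2>M\}\big],\qquad \mathcal T=\{(x,h):\ x+[-h,h]^D\subset Q,\ \ nh^D\ge M^2\log^4n\}.$$

**Theorem 1.** *Assume (B1)–(B4), fix $A>0$, and let $\kappa$ be given by (1.2). There are constants $C,M_0,n_0$ with the following property. Let $n\ge n_0$, let $Q\subset Q_0$ be a cube, and let $M\ge M_0$ satisfy $\rho\le1$. Then the data and $W$ can be defined on one probability space so that, with probability at least $1-C\rho-Cn^{-A}$,*

$$|Z_h(x)-G_h(x)|\le C\log^7n\,\Big\{\Big(\frac{M^2}{nh^D}\Big)^{\kappa}+h^2\Big\}\qquad\text{for all }(x,h)\in\mathcal T. \tag{3.1}$$

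Since (3.1) is simultaneous in $h$, it applies to any data-driven bandwidth that stays in this range. The theorem also holds for the regression model with i.i.d. design points in $\mathbb R^D$ that are independent of the $\xi_i$. The proof is the same, and the blocks used in it are then already independent.

**Corollary 3.1.** *Assume (B1)–(B4). Let $h=\beta n^{-1/(4+D)}$ with $\beta>0$, and let $\mathcal X$ be a compact subset of the interior of $Q_0$. Each of the following statements holds for a suitable coupling.*

*(i) If $E\exp(|\xi|^\alpha)<\infty$ for some $\alpha>0$, then for every $A$, with probability at least $1-Cn^{-A}$,*
$$\sup_{x\in\mathcal X}|Z_h(x)-G_h(x)|\le C(\log n)^{7+2/\alpha}N^{-\kappa}.$$

*(ii) If $E|\xi|^q<\infty$ for some $q>4+D$, then*
$$\sup_{x\in\mathcal X}|Z_h(x)-G_h(x)|=O_p\{(n^{4/q}/N)^{\kappa}\log^7n\}=o_p(1).$$

*(iii) If $E|\xi|^q<\infty$ for some $q>4$, then at each $x\in\mathcal X$*
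$$|Z_h(x)-G_h(x)|=O_p\{N^{-\kappa(1-4/q)}\log^7n\}.$$

To obtain these statements, note that $h^2\asymp N^{-1/2}$. For (i) take $Q=Q_0$ and $M=(C\log n)^{2/\alpha}$. For (ii) take $Q=Q_0$ and $M=n^{2/q}$. For (iii) take $Q=x+[-h,h]^D$ and $M=N^{2/q}$. In the last two cases $\rho\to0$ by dominated convergence.

Suppose that $\mu$ is continuous at $x$, $\int uK=0$ and $\int uu^TK=\sigma_K^2I_D$. Then

$$\operatorname{Cov}G_h(x)\to\frac{\|K\|_2^2}{\mu(x)}\operatorname{Cov}T\{\Sigma^{1/2}(x)\xi\},\qquad \frac{\vartheta_h(x)-\vartheta(x)}{h^2}\to\frac{\sigma_K^2}{2}\dot H\{\eta(x)\}\Delta\eta(x),$$

where $\Delta$ is the Laplacian. Part (iii) therefore gives the limit laws of Theorems 1 and 2 of HTY, with a rate. It does not cover their endpoint $q=4$, or kernels that violate (B4).

The lower bounds already hold for independent observations.

**Theorem 2.** *Let $h=\beta n^{-1/(4+D)}$, $K\propto(1-|u|^2)_+^r$ with $r\ge0$, and $k=r+1/2$. Take $f=0$, $\Sigma=I_d$ and a stationary start. Let $\xi$ have i.i.d. standardized components $\xi^{(j)}$ whose density $p_0$ is bounded, positive, and constant near $0$. Let $\mathcal X$ be a cube centred at $0$ such that $\mu$ is constant on a neighbourhood of $\mathcal X$.*

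*(i) Suppose $p_0(z)\le Ce^{-cz^2}$ and $E(\xi^{(1)})^3\ne0$. For large $n$, every real Gaussian variable $\zeta$ defined jointly with the data satisfies*
$$E\min\{|\sqrt N\hat f_1(0)-\zeta|,1\}\ge cN^{-1/2}.$$

*(ii) Suppose $p_0(z)\le Ce^{-cz^2}$ and $k<D/2$. For every coupling, with probability tending to one,*
$$\sup_{x\in\mathcal X}|Z_h(x)-G_h(x)|\ge c(N\log n)^{-k/D}.$$

*(iii) Suppose $\Pr(|\xi^{(1)}|>t)\asymp t^{-q}$ as $t\to\infty$, with $4<q<4+D$. For every coupling, $\sup_{x\in\mathcal X}|Z_h(x)-G_h(x)|\to\infty$ in probability.*

By (i), no bound of order $o(N^{-1/2})$ can hold with probability $1-O(1/n)$. Together with (ii), this shows that the exponent $\kappa$ in Corollary 3.1(i) is exact for every $r$ and $D$. Part (iii) shows that $4+D$ is the moment threshold in Corollary 3.1(ii). We do not claim that the logarithmic factors, or the rate above this threshold, are optimal.

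## 4. Application

HTY estimate the conditional covariance of two exchange rate returns and find that its sign changes over the plane of lagged values. To assess such a pattern, one needs the law of the largest deviation over the whole surface.

Fix a coordinate $j$ of $\vartheta$, for example the one corresponding to $\sigma_{12}$. Put $s_h^2(x)=\operatorname{Var}G_{h,j}(x)$ and

$$D_n=\sup_{x\in\mathcal X}\frac{|Z_{h,j}(x)|}{s_h(x)},\qquad D_n^G=\sup_{x\in\mathcal X}\frac{|G_{h,j}(x)|}{s_h(x)}.$$

**Corollary 4.1.** *Under the conditions of Corollary 3.1(i),*
$$\sup_t|\Pr(D_n\le t)-\Pr(D_n^G\le t)|\le C(\log n)^{8+2/\alpha}N^{-\kappa}.$$

*Proof.* The matrices $\Omega$, $\dot H$ and $B$ and their inverses are bounded on the relevant set, so $s_h\asymp1$. Dudley's entropy bound and (B4) give $ED_n^G\le C\sqrt{\log n}$. For the supremum of the absolute value of a centred Gaussian process with unit variances, Chernozhukov et al. (2014b, Corollary 2.1) prove $\Pr(|D_n^G-t|\le\epsilon)\le4\epsilon(ED_n^G+1)$. Combine this with Corollary 3.1(i). □

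For two returns and one lag we have $D=2$, and the Epanechnikov kernel gives the error $n^{-1/3}$, up to logarithms. With two lags, the same kernel gives $n^{-3/16}$, while the biweight kernel gives $n^{-1/4}$. The resulting band covers $\vartheta_h$. Its critical value depends on the unknown model, and we do not study its estimation here.

## 5. Proofs

Lemma 5.1 is the coupling for sparse vectors, and Lemmas 5.2 and 5.3 provide concentration and discretization. Lemma 5.4 applies the coupling to a multiscale expansion of the kernel sums. Theorem 1 then follows by linearizing the estimator. Constants $c,C$ may change from line to line.

**Lemma 5.1.** *Let $y_1,\dots,y_n$ be centred random vectors in $\mathbb R^\Lambda$, with $\Lambda$ finite. Suppose they are 1-dependent, meaning that two subfamilies are independent whenever their index sets are at distance at least 2. Suppose each $y_i$ has at most $s$ nonzero coordinates and $|y_i|\le R$. Put $S=\sum y_i$ and $N_\lambda=\sum_iEy_{i\lambda}^2$, and assume*

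$$\Gamma=\operatorname{Cov}S\ge c_0\operatorname{diag}(N_\lambda),\qquad 0<c_0\le1.$$

*For each $p\ge\max(2,\log|\Lambda|)$ there is a coupling of $S$ with $\gamma\sim\mathcal N(0,\Gamma)$ such that, for all $a\in\mathbb R^\Lambda$,*

$$\|a\cdot(S-\gamma)\|_p\le C_0c_0^{-1}s^{3/2}R\,p\log(n+1)\,|a| . \tag{5.1}$$

*The constant $C_0$ is absolute.*

*Proof. Step 1: interpolation.* Let $\sigma^2=25pR^2$. Take $S$, $\gamma$ and a standard normal vector $Z_0$ independent, and put

$$S_t=\sqrt t\,S+\sqrt{1-t}\,\gamma+\sigma Z_0 .$$

For $g\in C_c^\infty$ and $0<t<1$, Gaussian integration by parts gives

$$\frac d{dt}Eg(S_t)=\frac1{2\sqrt t}\sum_iE\,y_i\cdot\nabla g(S_t)-\frac12E\operatorname{Tr}\{\Gamma\nabla^2g(S_t)\}.$$

Let $V_i=\sum_{|l-i|\le1}y_l$ and $U_i=\sum_{|l-i|\le2}y_l$. Primes refer to an independent copy of the sequence $(y_l)$.

The vector $y_i$ is centred and independent of $S_t-\sqrt tV_i$. Hence

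$$E\,y_i\cdot\nabla g(S_t)=\sqrt t\int_0^1E\,\nabla^2g(S_t-u\sqrt tV_i)[y_i,V_i]\,du .$$

Also $\Gamma=\sum_iE\,y_i'V_i'^T$. Since $(y_i,V_i)$ is independent of $S_t-\sqrt tU_i$,

$$E\nabla^2g(S_t-\sqrt tU_i)[y_i,V_i]=E\nabla^2g(S_t-\sqrt tU_i)[y_i',V_i'].$$

Subtracting this common value from both terms, we obtain

$$\frac d{dt}Eg(S_t)=\frac{\sqrt t}2\int_0^1\!\!\int_0^1E\sum_i\Big\{\nabla^3g(S_t+w_i)[y_i,V_i,U_i-uV_i]-\nabla^3g(S_t+\tilde w_i)[y_i',V_i',U_i]\Big\}\,du\,dv. \tag{5.2}$$

Here $w_i=-\sqrt t\{(1-v)U_i+uvV_i\}$ and $\tilde w_i=-\sqrt t(1-v)U_i$. Both have norm at most $5R$.

*Step 2: the velocity.* Put $\bar y_{i\lambda}=\sum_{|l-i|\le2}(|y_{l\lambda}|+|y_{l\lambda}'|)$. The vector $\bar y_i$ has at most $10s$ nonzero coordinates and norm at most $10R$.

Fix $t,u,v$ and consider the first of the two sums in (5.2). The second is treated in the same way. Expand the trilinear form in coordinates $(\lambda,\nu,\omega)$, and interchange $\lambda$ and $\omega$ whenever $N_\lambda>N_\omega$. The sum becomes

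$$\sum_i\ \sum_{\lambda,\nu,\omega:\,N_\lambda\le N_\omega}c_{i\lambda\nu\omega}\,\partial_\lambda\partial_\nu\partial_\omega g(S_t+w_i),\qquad |c_{i\lambda\nu\omega}|\le2\bar y_{i\lambda}\bar y_{i\nu}\bar y_{i\omega}. \tag{5.3}$$

Let $\tau_\lambda=c_0(1-t)N_\lambda+\sigma^2$. The Gaussian part of $S_t$ has covariance at least $\operatorname{diag}(\tau)$. We may therefore write it as $\operatorname{diag}(\tau)^{1/2}Z$ plus an independent Gaussian vector, with $Z$ standard normal.

Put $\mathcal E(z)=\exp(z\cdot Z-|z|^2/2)$. For a smooth bounded $\varphi$ and a vector $w$ that does not depend on $Z$,

$$E_Z\varphi(S_t+w)=E_Z\big[\varphi(S_t)\,\mathcal E\{\operatorname{diag}(\tau)^{-1/2}w\}\big].$$

Differentiate twice in $w$ and take $\varphi=\partial_\lambda g$. The expectation of (5.3) then equals $E\,\nabla g(S_t)\cdot\Xi$, where

$$\Xi_\lambda=\sum_i\sum_{\nu,\omega:\,N_\omega\ge N_\lambda}\frac{c_{i\lambda\nu\omega}}{\sqrt{\tau_\nu\tau_\omega}}\,(\partial_\nu\partial_\omega\mathcal E)(z_i),\qquad z_i=\operatorname{diag}(\tau)^{-1/2}w_i .$$

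By the choice of $\sigma$, $|z_i|\le p^{-1/2}$.

*Step 3: the size of the velocity.* Let $I_j$ denote the Wiener–Itô integral of order $j$ with respect to $Z$, and let $e_\nu$ be the coordinate vectors. Then

$$\partial_\nu\partial_\omega\mathcal E(z)=\sum_{j\ge0}\frac1{j!}I_{j+2}(e_\nu\otimes e_\omega\otimes z^{\otimes j}).$$

Hypercontractivity states that $\|I_j(\mathsf T)\|_p\le p^{j/2}\sqrt{j!}\,|\mathsf T|$ for every tensor $\mathsf T$, where $|\mathsf T|$ is the Hilbert–Schmidt norm (Janson, 1997, Chapter 5).

Condition on everything except $Z$. We have $a\cdot\Xi=\sum_jI_{j+2}(\mathsf T_j)/j!$ for certain tensors $\mathsf T_j$. Use orthogonality in the index $\nu$, the triangle inequality in the other indices, and $\tau_\omega\ge\tau_\lambda$. This gives $|\mathsf T_j|^2\le p^{-j}L^2$, where

$$L^2=4\sum_\nu\frac1{\tau_\nu}\Big(\sum_iA_i\,\bar y_{i\nu}\sum_\omega\bar y_{i\omega}\Big)^2,\qquad A_i=\sum_\lambda\frac{|a_\lambda|\bar y_{i\lambda}}{\sqrt{\tau_\lambda}} .$$

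Since $\sum_j\sqrt{(j+2)!}/j!<\infty$, the conditional $L_p$ norm of $a\cdot\Xi$ is at most $CpL$.

Put $\Theta=\max_\lambda\sum_i\bar y_{i\lambda}^2/\tau_\lambda$. Sparsity and the Cauchy–Schwarz inequality give

$$\Big(\sum_\omega\bar y_{i\omega}\Big)^2\le CsR^2,\qquad \sum_iA_i^2\le10s\,\Theta|a|^2,$$

$$\sum_\nu\frac1{\tau_\nu}\Big(\sum_iA_i\bar y_{i\nu}\Big)^2\le\Theta\sum_\nu\sum_iA_i^2\,1\{\bar y_{i\nu}\ne0\}\le10s\,\Theta\sum_iA_i^2 .$$

Thus $L\le Cs^{3/2}R\,\Theta|a|$.

Bernstein's inequality, applied separately to odd and even indices, gives $\|\sum_i\bar y_{i\lambda}^2\|_p\le C(N_\lambda+\sigma^2)$. Moreover $|\Lambda|^{1/p}\le\exp(1)$ and $N_\lambda\le n\sigma^2$. Therefore

$$\|\Theta\|_p\le C\max_\lambda\frac{N_\lambda+\sigma^2}{\tau_\lambda}\le\frac{C}{c_0}\,\frac{n+1}{(1-t)n+1}.$$

Combine the two sums in (5.2), integrate over $u$ and $v$, and take the conditional expectation given $S_t$. We obtain a Borel vector field $b_t$ with

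$$\frac d{dt}Eg(S_t)=E\,\nabla g(S_t)\cdot b_t(S_t),\qquad \|a\cdot b_t(S_t)\|_p\le\frac{Cs^{3/2}Rp\,|a|}{c_0}\,\frac{n+1}{(1-t)n+1}. \tag{5.4}$$

*Step 4: the coupling.* We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous curve of laws that solves a continuity equation, with velocity in $L_p$ for some $p>1$, is the curve of marginals of a random absolutely continuous path following that velocity.

Let $\chi_t$ be this path for (5.4). Then $\chi_1-\chi_0=\int_0^1b_t(\chi_t)\,dt$, and Minkowski's inequality bounds $\|a\cdot(\chi_1-\chi_0)\|_p$ by the right side of (5.1).

The endpoints $\chi_1$ and $\chi_0$ have the laws of $S+\sigma Z_0$ and $\gamma+\sigma Z_0$. Attach $S$ and $\gamma$ to them through their conditional laws. Each attachment costs $\|\sigma a\cdot Z_0\|_p\le CpR|a|$. The construction does not depend on $a$, so (5.1) follows. □

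In Lemmas 5.2–5.4 the chain is stationary, (B1)–(B4) hold, and $A$ is an arbitrary fixed number. We may assume that $\mathcal T$ is nonempty. Then $M\le C\sqrt n$, and $h\ge n^{-1/D}$ on $\mathcal T$.

**Lemma 5.2.** *Let $\varphi_i=\varphi(X_i,Y_i)$ satisfy $|\varphi_i|\le b$ and $E\varphi_i^2\le v$. With probability at least $1-n^{-A}$,*
$$\Big|\sum_{i=1}^n(\varphi_i-E\varphi_i)\Big|\le C\{\sqrt{nv}\,\log n+b\log^3n\}.$$

*Proof.* By (B2), the sequence is geometrically strongly mixing. Theorem 2 of Merlevède et al. (2009) bounds the probability of a deviation $t$ by
$$\exp\{-ct^2/(n\bar v+b^2+tb\log^2n)\},\qquad \bar v=\operatorname{Var}\varphi_1+2\sum_{j>1}|\operatorname{Cov}(\varphi_1,\varphi_j)|.$$
Each covariance is at most $\min(v,Cb^2e^{-cj})$ in absolute value. Hence $\bar v\le C(v\log n+b^2/n)$, and the claim follows. □

For a function $g$, write $g_{x,h}(u)=g\{(u-x)/h\}$.

**Lemma 5.3.** *Let $g$ be $K$ times a fixed polynomial, and let $\Psi$ be a bounded matrix function. There is a subset $\mathcal T_0\subset\mathcal T$ with at most $n^C$ points, and for each $(x,h)\in\mathcal T$ a neighbour $(x',h')\in\mathcal T_0$ within distance $n^{-A}$, such that $\|g_{x,h}-g_{x',h'}\|_1\le n^{-A}$. With probability at least $1-n^{-A}$, for all $(x,h)\in\mathcal T$,*
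$$\sum_i|g_{x,h}(X_i)-g_{x',h'}(X_i)|\le C\log^3n,\qquad \sqrt n\,\Big|\int(g_{x,h}-g_{x',h'})\Psi\,dW\Big|\le1 .$$

*Proof.* Take a net of mesh $n^{-A'}$, with $A'$ large. By (B4) and $h\ge n^{-1/D}$, all the differences attached to one net point are dominated by one bounded function whose integral is at most $n^{-A-2}$. Apply Lemma 5.2 to these functions and take a union bound.

The increments of the Gaussian field have standard deviation at most $n^C$ times the distance to the power $\delta/2$. The last bound therefore follows from the inequalities of Dudley and Borell. □

We next truncate the errors. Because $\xi$ has a density, $\operatorname{Cov}T(\xi)$ is positive definite. By (B3), it follows that $cI\le\Omega\le CI$ on $Q_0$. Also $|\varepsilon_i|\le C(1+|\xi_i|^2)$ when $X_i\in Q_0$.

For $X_i\in Q$ let

$$\bar\varepsilon_i=\varepsilon_i1\{|\xi_i|^2\le M\}-E[\varepsilon_i1\{|\xi_i|^2\le M\}\mid X_i],$$

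and let $\bar\varepsilon_i=0$ otherwise. These are martingale differences bounded by $CM$. Let $\bar\Omega(X_i)$ be their conditional covariance, and put $\tau=E|\xi|^41\{|\xi|^2>M\}$. Then $|\bar\Omega-\Omega|\le C\tau$ on $Q$. We choose $M_0$ so that $\bar\Omega\ge cI$ there.

**Lemma 5.4.** *There is a coupling with $W$ such that, with probability at least $1-Cn^{-A}$, for all $(x,h)\in\mathcal T$ and every component $g$ of $KF$,*

$$\Big|\sum_ig_{x,h}(X_i)\bar\varepsilon_i-\sqrt n\int g_{x,h}\,\bar\Omega^{1/2}\mu^{1/2}\,dW\Big|\le C\sqrt N\,(M^2/N)^{\kappa}\log^7n. \tag{5.5}$$

*Proof. Step 1: a sparse basis.* Partition $Q$ into cubes of side $b_j=\ell2^{-j}$. Let $\Pi_j$ be the orthogonal projection in $L_2(Q)$ onto the piecewise polynomials of degree at most $\lfloor k\rfloor$ on this partition. Let $J$ be the largest integer with $nb_J^D\ge M^2$.

Choose orthonormal bases $\psi_\lambda$ of the ranges of $\Pi_0$ and of $\Pi_j-\Pi_{j-1}$, $1\le j\le J$, by rescaling fixed bases on a unit cube (Alpert, 1993). A function of level $j\ge1$ is supported in one cube of side $b_{j-1}$. The functions $\phi_\lambda=b_j^{D/2}\psi_\lambda$ are uniformly bounded, and there are at most $Cn$ of them.

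The vectors $(\phi_\lambda(X_i)\bar\varepsilon_i)_\lambda$ are martingale differences. Each has at most $C\log n$ nonzero coordinates, and these are bounded by $CM$. Let $S$ be their sum. For vector coefficients $a_\lambda$, with $j(\lambda)$ the level of $\lambda$,

$$\operatorname{Var}(a\cdot S)=n\int\Big(\sum_\lambda a_\lambda\phi_\lambda\Big)^T\bar\Omega\Big(\sum_\lambda a_\lambda\phi_\lambda\Big)\mu\ \asymp\ \sum_\lambda nb_{j(\lambda)}^D|a_\lambda|^2. \tag{5.6}$$

*Step 2: reduction to 1-dependence.* Cut time into blocks whose lengths lie between $C_1\log n$ and $2C_1\log n$. Each block sum has at most $s=C\log^2n$ nonzero coordinates and norm at most $R=CM\log^{3/2}n$.

Given the states of the chain at the block boundaries, the block sums are independent, and the law of each depends only on its two boundary states. Choose versions of these conditional laws that respect the bounds $s$ and $R$. Now replace the boundary states by independent draws from $\pi$. By (B2), this changes the joint law by at most $\epsilon=n^{-A'}$ in total variation, where $A'$ is as large as we wish if $C_1$ is large. The new block sums are 1-dependent, and their means have $\ell_1$ norm at most $2\epsilon\sqrt sR$.

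Every vector of $\ell_1$ norm at most $R$ is the mean of a random vector with at most one nonzero coordinate and norm at most $R$. So we can make the means exactly zero by replacing each block sum, independently with probability $2\epsilon\sqrt s$, by such a vector.

The resulting sequence agrees with the original one outside an event whose probability is an arbitrarily large negative power of $n$. All variables and the dimension are polynomially bounded, so the second moments agree to the same accuracy. By (5.6) and the orthogonality of martingale differences, the covariance condition of Lemma 5.1 holds with $c_0\asymp1$.

Apply Lemma 5.1 with $p$ a large multiple of $\log n$, followed by Markov's inequality. The negligible change of covariance is removed using $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. We obtain one vector $\gamma\sim\mathcal N(0,\operatorname{Cov}S)$ such that, for each $a$,

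$$|a\cdot(S-\gamma)|\le CM|a|\log^{13/2}n \tag{5.7}$$

with probability at least $1-n^{-A''}$, where $A''$ is as large as we wish. By (5.6), we can construct $W$ so that $\gamma_\lambda=\sqrt n\int\phi_\lambda\bar\Omega^{1/2}\mu^{1/2}dW$.

*Step 3: the kernel functions.* Multiplication by a smooth compactly supported function preserves $B^k_{2,\infty}$, so $g$ belongs to this space. For $b_j\le2h$, piecewise polynomial approximation gives

$$\|g_{x,h}-\Pi_jg_{x,h}\|_2^2\le Ch^D(b_j/h)^{2k}. \tag{5.8}$$

To verify (5.8), split $g$ at frequency $h/b_j$ and apply the Bramble–Hilbert lemma to the low-frequency part.

Write $\Pi_Jg_{x,h}=\sum a_\lambda\phi_\lambda$. A level with $b_j>h$ has boundedly many nonzero coefficients, each of order at most $(h/b_j)^D$. By (5.8), a level with $b_j\le h$ contributes at most $C(h/b_j)^{D-2k}$ to $|a|^2$. Since $(h/b_J)^D\asymp N/M^2$,

$$|a|^2\le C(N/M^2)^{1-2\kappa}\log n .$$

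Thus (5.7) proves (5.5) for $\Pi_Jg_{x,h}$.

The remainder $g_{x,h}-\Pi_Jg_{x,h}$ is bounded, and its squared $L_2$ norm is at most $Ch^D(M^2/N)^{2\kappa}$. By Lemma 5.2 and the Gaussian tail bound, it contributes at most

$$C\{\sqrt N(M^2/N)^\kappa\log n+M\log^3n\}$$

to each of the two terms in (5.5). This is small enough, since $M\le\sqrt N(M^2/N)^\kappa$. A union bound over $\mathcal T_0$ and Lemma 5.3 complete the proof. □

**Proof of Theorem 1.** Suppose first that the chain is stationary. Outside an event of probability $C\rho$, we have $|\xi_i|^2\le M$ for every $i$ with $X_i\in Q$. For these $i$ it follows that $|\varepsilon_i-\bar\varepsilon_i|\le C\tau/M$.

Since $\rho\le1$, we have $\tau\le M^2/N$ on $\mathcal T$. By Lemmas 5.2 and 5.3, every window contains at most $CN$ design points. Replacing $\bar\varepsilon_i$ by $\varepsilon_i$ in (5.5) therefore costs at most $CM$.

The matrix square root is Lipschitz on $\{\Omega\ge cI\}$. So replacing $\bar\Omega$ by $\Omega$ costs at most $C(1+\tau\sqrt{N\log n})$, by the Gaussian tail bound and Lemma 5.3. Hence (5.5) holds with $\varepsilon_i$ and $\Omega$.

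Let $r(u)$ be the residual of the weighted least squares affine fit to $\eta(x+hu)$, with weight $K(u)\mu(x+hu)$. By (B3), $B\ge cI$ and $|r|\le Ch^2$ on $[-1,1]^D$. The normal equations say that $EK(u_i)F(u_i)r(u_i)^T=0$. We have the identity

$$\hat\eta_h(x)-\eta_h(x)=\frac1N\sum_ie^T\hat B^{-1}F(u_i)K(u_i)\{\varepsilon_i+r(u_i)\}.$$

Lemma 5.2 and $N\ge M^2\log^4n$ give, on $\mathcal T_0$,

$$|\hat B-B|+\Big|\frac1N\sum_iK(u_i)F(u_i)\varepsilon_i^T\Big|+\frac1{h^2}\Big|\frac1N\sum_iK(u_i)F(u_i)r(u_i)^T\Big|\le\frac{C\log n}{\sqrt N}.$$

Lemma 5.3 extends this bound to $\mathcal T$, because the population coefficients change by an arbitrarily large negative power of $n$ between neighbours. Consequently, uniformly on $\mathcal T$,

$$\sqrt N\{\hat\eta_h(x)-\eta_h(x)\}=\frac1{\sqrt N}\sum_iK_{x,h}(u_i)\varepsilon_i+O\Big(\frac{\log^2n}{\sqrt N}+h^2\log n\Big), \tag{5.9}$$

and the left side is $O(\log n)$.

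The map $H$ is quadratic and $|\eta_h-\eta|\le Ch^2$. Therefore $Z_h(x)$ equals $\dot H\{\eta(x)\}$ times the leading term of (5.9), plus a remainder of the same order as in (5.9). The function $K_{x,h}$ is a combination of the components of $KF$ with bounded coefficients. Thus (5.5) gives (3.1).

For a general start, (B2) couples the chain with a stationary one so that they agree after $C\log n$ steps, with probability at least $1-n^{-A}$. The initial innovations all satisfy $|\xi_i|^2\le M$ outside an event of probability $C\tau M^{-2}\log n\le C\rho$. The initial terms then change the sums in $\varepsilon_i$, the design sums and the sums in $r$ by $O(M\log n)$, $O(\log n)$ and $O(h^2\log n)$, respectively. These changes are absorbed by the bounds above. □

**Proof of Theorem 2.** Here $Y_i=\xi_i$. Let $\mu_0$ be the constant value of $\mu$ near $\mathcal X$. Since $K$ is even, $K_{x,h}=K/\mu_0$ for $x\in\mathcal X$ and large $n$. Also $\vartheta_h=\vartheta$.

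*(i)* Write $\sqrt N\hat f_1(0)=\sum_iw_iY_i^{(1)}$, and let $U=[-h,h]^d$. Let $\mathcal G$ be the $\sigma$-field that records which $Y_i$ lie in $U$, including the initial ones, and their values. The weights are $\mathcal G$-measurable.

Let $I=\{1\le i\le n:Y_i\notin U\}$. Given $\mathcal G$, the variables $Y_i^{(1)}$, $i\in I$, are i.i.d. They are centred, because the density is constant on $U$. Their moments up to order four converge to those of $\xi^{(1)}$.

By Lemma 5.2, with probability $1-O(1/n)$,

$$\max_i|w_i|\le\frac C{\sqrt N},\qquad \sum_{i\in I}w_i^2=v_0+o(1),\qquad \sqrt N\sum_{i\in I}w_i^3=\mu_0^{-2}\!\int K^3+o(1),$$

where $v_0=\|K\|_2^2/\mu_0$ and the $o(1)$ terms are bounded by deterministic null sequences. Let $E_n$ be the event defined by these three conditions.

The remaining sum $R_n=\sum_{i\notin I}w_iY_i^{(1)}$ tends to zero in probability. Indeed, it is $e^T\hat B^{-1}$ times a martingale sum of variance $O(h^2)$.

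Now change the sign of every $Y_i$ that lies in $U$. This preserves the law of the data, the weights and $E_n$, and it sends $R_n$ to $-R_n$. Hence the characteristic function of $\sqrt N\hat f_1(0)$ is

$$\varphi_n(t)=E\Big[1_{E_n}\cos(tR_n)\exp\Big\{-\frac{t^2v_n}2-\frac{\mathrm it^3c_n}{\sqrt N}+O(N^{-1})\Big\}\Big]+O(n^{-1}).$$

Here $v_n\to v_0$ and $c_n\to c_*=\mu_0^{-2}E(\xi^{(1)})^3\int K^3/6\ne0$, uniformly on $E_n$.

It follows that $|\varphi_n(t)|\to e^{-t^2v_0/2}$ and that the argument of $\varphi_n(t)$ is $-t^3\{c_*+o(1)\}N^{-1/2}$. So the imaginary part of $\varphi_n(2)\overline{\varphi_n(1)}^{\,2}$ has exact order $N^{-1/2}$. For a Gaussian variable, the corresponding product is real. The two characteristic functions therefore differ by at least $cN^{-1/2}$ at $t=1$ or $t=2$, which proves (i).

*(ii)* Consider the first coordinates of $Z_h(hv)$ and $G_h(hv)$ for $v\in[0,1]^D$. Apply (5.9) with $M=C\log n$. With probability tending to one, the first of these functions is uniformly within $CN^{-1/2}\log^2n$ of a function

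$$v\mapsto\mu_0^{-1}N^{-1/2}\sum_{i\le CN}t_iK(z_i-v),\qquad |z_i|\le C,\quad|t_i|\le\log n .$$

By rounding the $z_i$ and $t_i$, we see that these functions have a $1/n$-net in $L_2([0,1]^D)$ with at most $\exp(CN\log n)$ elements.

The first coordinate of $G_h(hv)$ has the law of $g(v)=\mu_0^{-1/2}\int K(u-v)\,W_1(du)$. We claim that, for every fixed $g_0$ and all large $R$,

$$\Pr\{\|g-g_0\|_{L_2([0,1]^D)}\le cR^{-k}\}\le\exp(-cR^D). \tag{5.10}$$

Take $R^D$ to be a large multiple of $N\log n$. Since $k<D/2$, we have $N^{-1/2}\log^2n=o(R^{-k})$. A union bound over the net in (5.10) then proves (ii).

To prove (5.10), recall that the Bessel function formula for $\hat K$ gives

$$\hat K(z)=c|z|^{-k-D/2}\{\cos(|z|-\theta)+O(|z|^{-1})\}$$

for a constant $\theta$. Fix a nonzero $\phi\in C_c^\infty((0,1)^D)$. Let $\mathbf c$ be the vector of Fourier coefficients of $\phi g$ at the frequencies $\omega\in2\pi\mathbb Z^D$ with $R\le|\omega|\le4R$. Then $|\mathbf c|\le C\|g\|_{L_2([0,1]^D)}$.

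Parseval's identity and the rapid decay of $\hat\phi$ give $\sum_\omega|\hat\phi(z-\omega)|^2\ge c$ for $2R\le|z|\le3R$. Hence

$$E|\mathbf c|^2\ge c\int_{2R\le|z|\le3R}|\hat K|^2\ge cR^{-2k}.$$

A unit linear combination of the entries of $\mathbf c$ has the form $\int\psi g$, where $\|\psi\|_2\le C$ and $\hat\psi$ is smaller than every power of $R^{-1}$ on $|z|\le R/2$. Its variance is therefore at most $CR^{-2k-D}$.

Thus $|\mathbf c|^2=\sum\lambda_j\zeta_j^2$ with independent standard normal $\zeta_j$, where $\sum\lambda_j\ge cR^{-2k}$ and $\max\lambda_j\le CR^{-2k-D}$. Chernoff's bound gives

$$\Pr\Big(|\mathbf c|^2\le\tfrac12\sum\lambda_j\Big)\le\exp(-cR^D).$$

By Anderson's inequality, a deterministic shift of $\mathbf c$ can only decrease this probability. This proves (5.10).

*(iii)* By Lemmas 5.2 and 5.3, $\hat B-B\to0$ uniformly on $\mathcal X$. So, with probability tending to one, the local linear weights satisfy $w_i(x)\ge cK(u_i)/N\ge0$. They sum to one.

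Apply the same lemmas to $\min\{(\xi_i^{(1)})^2,\sqrt N\}$, whose mean is $1-O(N^{-1/2})$. Apply them also to $\xi_i^{(1)}$ truncated at $n^{1/q}\log n$; with probability tending to one, this truncation changes no observation. Uniformly on $\mathcal X$ we obtain

$$\sum_iw_i(x)\min\{(\xi_i^{(1)})^2,\sqrt N\}=1+O_p\Big(\frac{\log^3n}{\sqrt N}\Big),\qquad \hat f_1(x)=O_p\Big(\frac{\log n}{\sqrt N}+\frac{n^{1/q}\log^4n}N\Big).$$

Disjoint groups of $m+1$ consecutive observations are independent. Hence, with probability tending to one, some $i$ has $X_i\in\mathcal X$ and $(\xi_i^{(1)})^2\ge n^{2/q}/\log n$.

Since $q<4+D$, the ratio $n^{2/q}/\sqrt N$ is a positive power of $n$. At $x=X_i$, the last display and the positivity of the weights give

$$\sqrt N\{\hat\sigma_{11}(x)-1\}\ge\frac{c\,n^{2/q}}{\sqrt N\log n}$$

with probability tending to one. On the other hand, $\sup_{\mathcal X}|G_h|=O_p(\sqrt{\log n})$ by Dudley's bound. This proves (iii). □
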